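# The Computational Cost of False Discovery Rate Control without Sure Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data splitting can control the false discovery rate (FDR) in high-dimensional regression without p-values or a model for the features. Its guarantee for the Lasso + OLS procedure, however, requires every relevant feature to be strong. We determine the computational cost of removing this requirement. We consider linear models with bounded noise variance, Gaussian noise, and sub-Gaussian features of unknown, well-conditioned covariance. The FDR must be controlled over all $s$-sparse coefficient vectors, and the goal is to report $R\ll s$ signals of size $\tau\gg n^{-1/2}$. Our thresholds hold up to factors $n^{o(1)}$, for polynomial scalings with $\sqrt n\ll s\ll\min(n,\sqrt p)$.

When these signals are the only nonzero coefficients, a semidefinite program reports them once $R\tau^2$ exceeds $\min(\sqrt R\,s^2/n^2,\ s/n)$. Under the bipartite planted clique conjecture, this threshold is optimal in polynomial time. Below it, the worst-case FDR of any polynomial-time procedure is asymptotically at least its power on independent Gaussian features. With unlimited computation the threshold is $s^2/n^2$. In the gap, the Lasso finds the signals, and the hard task is to certify them. We give a subexponential-time procedure throughout the gap, with a matching lower bound for low-degree tests. Under the same conjecture, we also determine the polynomial-time threshold when weak coefficients may mask the signals.

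## 1 Introduction

### 1.1 Background on FDR control in high-dimensional regression

Given $n$ observations of a response and $p$ features, a selection procedure returns a set $\widehat S\subseteq[p]$. In a linear model with coefficient vector $\beta$, its false discovery proportion and false discovery rate are
$$\mathrm{FDP}=\frac{\#\{j\in\widehat S:\beta_j=0\}}{|\widehat S|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].$$

When $p>n$, the main approaches to FDR control need one of three kinds of help.

The first is knowledge of the feature distribution, as in the model-X knockoff filter (Candès et al., 2018).

The second is extreme sparsity. For a general unknown covariance, Javanmard and Javadi (2019) use debiased Lasso p-values and require $s=o(\sqrt n/\log^2p)$ relevant features. A restriction of this kind is necessary for root-$n$ inference on individual coefficients (Cai and Guo, 2017).

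The third is sure screening, meaning that a preliminary step retains every relevant feature. Barber and Candès (2019) use it to transfer guarantees from the screened model to the full model. Dai et al. (2020) run the Lasso on one half of the data and ordinary least squares (OLS) on the other. Their single and multiple data-splitting procedures, DS and MDS, run in polynomial time and allow $s=o(n/\log p)$ with unknown covariance. Their FDR guarantee assumes that all nonzero coefficients are much larger than $\sqrt{s\log p/n}$.

### 1.2 Motivations and main contributions

The aim of Dai et al. (2020) is an efficient method for the regime in which neither p-values nor the feature distribution are available. We ask what any efficient method can achieve in that regime. We keep their regularity, tail and sparsity conditions, and require FDR control without their signal strength condition.

Let $\zeta=s\log p/n$, and suppose that $R$ coefficients have size at least $\tau\gg n^{-1/2}$. The table gives the signal energy $R\tau^2$ needed to report them. Its entries hold up to $n^{o(1)}$ in the polynomial scaling of Section 3, where $\sqrt n\ll s\ll\min(n,\sqrt p)$ and $R\ll s$.

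| Other coefficients | Unlimited time | Polynomial time |
|---|---|---|
| All zero | $\zeta^2$ | $\min(\sqrt R\,\zeta^2,\ \zeta)$ |
| Arbitrary, with $\Vert\beta\Vert_0\le s$ | $\zeta^2$ | $\min(R\,\zeta^2,\ \zeta)$ |

In both rows, the FDR must be controlled over all $s$-sparse models. Necessity in the last column assumes the bipartite planted clique conjecture. Our contributions are as follows.

- We replace the OLS step by a semidefinite program (SDP). Given bounds on the sparsity, noise and design, the procedure controls the FDP in finite samples, whether or not the screening step retains the relevant features (Proposition 1).
- We show that this procedure attains the polynomial-time threshold in the first row, and prove the matching conditional lower bound (Proposition 3). This is our main result. FDR control can be computationally hard at models where the relevant features are easy to find.
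- Inside the gap, we give a procedure with running time $\exp\{n^{o(1)}\zeta^4/(R\tau^4)\}$. An unconditional lower bound for low-degree tests has the same exponent (Proposition 4).
- We establish the second row, where no polynomial-time method improves on the better of the Lasso and the debiased Lasso, under the same conjecture (Proposition 5).

The closest earlier results concern one prespecified linear functional of $\beta$. Cai and Guo (2017) obtain the rate $n^{-1/2}+\zeta$ for one coefficient, by correlating its feature with a hidden set of weak features. Our statistical benchmark extends their construction. Xie and Huang (2026) study separation rates and computational barriers for functionals with general loadings. FDR control poses a different problem, because the bias must be controlled in an unknown direction, namely that of the null features on the candidate list.

We also borrow several tools. Choosing debiasing weights by convex programming follows Javanmard and Montanari (2014); see Mitra and Zhang (2016) for groups. Our certificate adapts relaxations for sparse principal components (d'Aspremont et al., 2007; Berthet and Rigollet, 2013), and its time tradeoff parallels Ding et al. (2019). The reduction uses the Gaussianization of Ma and Wu (2015) and linear maps in the style of Brennan and Bresler (2020). Hardness of certification appears for the restricted isometry property in Wang et al. (2016).

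Section 2 presents the procedure. Section 3 states the statistical and computational limits. Section 4 discusses what remains open. Proofs are in the Supplementary Materials.

## 2 Data Splitting without Sure Screening

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where $n\le p$ is even. Write $\ell=\log p$ and $\zeta=s\ell/n$. Fix $\kappa\ge2$ and a level $q\in(0,1)$.

**Assumption 1.**

1. (Linear model) $y=x^\top\beta+\sigma\epsilon$, where $\epsilon\sim N(0,1)$ is independent of $x$ and $\sigma\le1$.
2. (Regularity condition) $x$ is centered, and its covariance $\Sigma$ has eigenvalues in $[1/\kappa,\kappa]$.
3. (Tail condition) $\|v^\top x\|_{\psi_2}\le\kappa$ for every unit vector $v$.
4. (Sparsity condition) $\|\beta\|_0\le s$.

Let $\mathcal P$ be the class of these laws. Procedures may use $s$ and $\kappa$, but not $\Sigma$. The constants $c,C,C_0,\ldots$ depend only on $\kappa$. We write $\|\cdot\|$ for the Euclidean or operator norm.

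### 2.1 Selection under an error budget

Omitted relevant features bias the second-stage estimates, so the null statistics need not be symmetric. We use a bound on their total error instead. Suppose that estimates $\widetilde\beta_j$ on a candidate list $A$ satisfy
$$\sum_{j\in A}\big(|\widetilde\beta_j-\beta_j|-\lambda\big)_+^2\le V\tag{1}$$
for known $\lambda\ge0$ and $V>0$.

Sort the scores $M_j=(|\widetilde\beta_j|-\lambda)_+^2$ as $M_{(1)}\ge M_{(2)}\ge\cdots$. The *budget rule* selects the top $i$ features, where $i$ is the largest index such that
$$M_{(i)}>0\quad\text{and}\quad M_{(i-\lfloor qi\rfloor)}+\cdots+M_{(i)}>V.\tag{2}$$
It selects nothing if there is no such index. The rule is a simultaneous FDP bound in the spirit of Goeman and Solari (2011).

**Lemma 1.** *Under (1), the budget rule has $\mathrm{FDP}\le q$. For $\tau\ge4\lambda$, let $R_\tau=\#\{j\in A:|\beta_j|\ge\tau\}$. If $R_\tau\tau^2\ge32V/q$, the rule misses at most $16V/\tau^2$ of these $R_\tau$ features.*

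### 2.2 The Lasso + SDP procedure

Let $\|F\|_{[D]}$ be the largest operator norm of a $D\times D$ submatrix of $F$. Thus $\|F\|_{[1]}$ is the largest absolute entry. Let $I_A$ consist of the rows of $I_p$ indexed by $A$.

**Algorithm 1** (FDR control via Lasso + SDP, with depth $D\ge1$).

1. Split the data into halves of size $n_1=n/2$. On the first half, compute the Lasso $\widehat\beta$ with penalty $C_0\sqrt{\ell/n}$. Set $\lambda=C_2\sqrt{\ell/n}$.
2. Using only the first half, choose any list $A$ of size $m\le s$. The default is $\{j:|\widehat\beta_j|\ge\lambda\}$, truncated to its $s$ largest entries. If $m=0$, select nothing. Otherwise replace $D$ by $\min(D,m)$.
3. If $\sqrt{m/D}\,\zeta\ge1$, set $\widetilde\beta=\widehat\beta_A$ and go to Step 5.
4. Let $(X,Y)$ be the second half, and let $\widehat\Sigma=X^\top X/n_1$. Find $Z\in\mathbb R^{n_1\times m}$ and a symmetric $F\in\mathbb R^{p\times p}$ such that, with $\Gamma=Z^\top X/n_1-I_A$,
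$$\max_j\|Z_{\cdot j}\|^2\le C_1n,\qquad \Gamma^\top\Gamma\preceq C_1\frac{m+\ell}{n}(I+\widehat\Sigma)+F,\qquad \|F\|_{[D]}\le C_1\frac{\sqrt{mD}\,\ell}{n}.\tag{3}$$
The search does not use $Y$. If it is infeasible, select nothing. Otherwise set $\widetilde\beta=\widehat\beta_A+Z^\top(Y-X\widehat\beta)/n_1$.
5. Apply the budget rule with $\lambda$ and $V=C_2\min(\sqrt{m/D}\,\zeta^2,\ \zeta)$.

By Schur complements, (3) is an SDP of size $p^{O(D)}$. We prove feasibility with slack, so an approximate solver suffices. For $D=1$, the algorithm runs in polynomial time.

**Proposition 1.** *There are constants $c,C_0,C_1,C_2$ such that the following holds whenever $\zeta\le c$. For every law in $\mathcal P$, every rule for choosing $A$ in Step 2, and every depth, Algorithm 1 satisfies (1) with probability at least $1-1/p$. In particular,*
$$\mathbb P(\mathrm{FDP}>q)\le1/p,\qquad \mathrm{FDR}\le q+1/p,$$
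*and the power guarantee of Lemma 1 holds with probability at least $1-1/p$.*

Debiasing the $m$ coordinates separately gives a budget of order $m\zeta^2$. Choosing their weights jointly reduces it to $\sqrt m\,\zeta^2$ in polynomial time. The gain arises because the ideal weights make the entries of $n\Gamma^\top\Gamma$ fluctuate on the scale $\sqrt m$, although their means can be of order $m$.

We will also need a version that uses no candidate list.

**Lemma 2.** *Let $\zeta\le c$, $A=[p]$ and $1\le D\le s$. Compute $\widetilde\beta$ as in Step 4, with the last two constraints in (3) replaced by $\|\Gamma\|_{[D]}\le C_1\sqrt{D\ell/n}$. For every law in $\mathcal P$, with probability at least $1-1/p$, (1) holds with*
$$\lambda=C_2\big(\sqrt{\ell/n}+\zeta/\sqrt D\big),\qquad V=C_2\zeta^2.$$

## 3 Statistical and Computational Limits

### 3.1 The statistical benchmark

**Assumption 2.** (Polynomial scaling) For fixed rational exponents,
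$$s=\lfloor n^a\rfloor,\qquad R=\lfloor n^r\rfloor,\qquad \tau=n^{-t},\qquad p=\lfloor n^\gamma\rfloor,$$
where $1/2<a<1$, $0<r<a$, $0<t<1/2$ and $\gamma>2a$.

This assumption is in force throughout Section 3. Write $\mathrm{FDR}^*=\sup_{\mathcal P}\mathrm{FDR}$, and call a procedure *valid* if $\limsup_n\mathrm{FDR}^*\le q$. Its *power* is the expected fraction of $\{j:|\beta_j|\ge\tau\}$ that it selects. We consider two classes of alternatives.

- $\mathcal A_{\rm strong}$ contains the laws in $\mathcal P$ with exactly $R$ nonzero coefficients, each of size at least $\tau$.
- $\mathcal A_{\rm mixed}$ contains the laws in $\mathcal P$ with at least $R$ coefficients of size at least $\tau$.

A procedure *succeeds* on a class if it is valid and its power tends to one uniformly over that class. Selecting all features with probability $q$, and none otherwise, is valid and has power $q$. Power $q$ is therefore trivial.

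The following simple member of $\mathcal A_{\rm strong}$ will be least favorable:
$$P_0:\qquad x\sim N(0,I_p),\qquad y=\tau(x_1+\cdots+x_R)+\epsilon.$$
Define
$$t_{\rm stat}=1-a+\frac r2,\qquad t_{\rm cert}=\max\Big(1-a+\frac r4,\ \frac{1-a+r}2\Big),\qquad t_{\rm find}=\max\Big(1-a,\ \frac{1-a+r}2\Big).$$
Then $t_{\rm find}\le t_{\rm cert}<t_{\rm stat}$. A larger $t$ means weaker signals.

**Proposition 2.** *If $t<t_{\rm stat}$, some procedure succeeds on $\mathcal A_{\rm mixed}$, and hence on $\mathcal A_{\rm strong}$. If $t>t_{\rm stat}$, every procedure satisfies*
$$\mathrm{FDR}^*\ge\mathrm{Power}(P_0)-o(1).\tag{4}$$

**Remark 1.** Proposition 5 of Dai et al. (2020) gives DS and MDS asymptotic power one at $P_0$ when $t<(1-r)/2$. For $r<a-1/2$, some such $t$ exceeds $t_{\rm stat}$. By (4), their worst-case FDR over $\mathcal P$ then tends to one. Their signal strength condition thus cannot simply be deleted.

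### 3.2 Certifying signals that are easy to find

In the bipartite planted clique problem, we observe an $N_1\times N_2$ binary matrix. Under the null hypothesis, its entries are independent fair bits. Under the alternative, we choose uniformly random sets of $k_1$ rows and $k_2$ columns, and set the corresponding block to one. The *advantage* of a test is the absolute difference between its rejection probabilities under the two hypotheses.

**Assumption 3.** (Bipartite planted clique conjecture) Let $N_1,N_2\to\infty$ be polynomially related, with $k_i\le N_i^{1/2-\varepsilon}$ for $i=1,2$ and a fixed $\varepsilon>0$. Then every randomized polynomial-time test has advantage $o(1)$.

This is the bipartite conjecture of Brennan and Bresler (2020), in weak-detection form and with polynomial slack. We use its unbalanced case. As in Ma and Wu (2015), algorithms read real data rounded to polynomially many bits. We suppress the negligible errors from simulating continuous variables at that precision.

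**Proposition 3.**

*(a) If $t<t_{\rm cert}$, Algorithm 1 with the default list and $D=1$ succeeds on $\mathcal A_{\rm strong}$.*

*(b) If $t>t_{\rm cert}$ and Assumption 3 holds, every polynomial-time procedure satisfies (4). In particular, every valid polynomial-time procedure has power at most $q+o(1)$ at $P_0$.*

For every $t<1/2$, thresholding the Lasso at $\tau/2$ has FDR tending to zero and power tending to one on $\mathcal A_{\rm strong}$; see (5) below. Moreover, the procedure in part (b) may have $\tau$ and the list $[R]$ built in. The obstacle therefore does not lie in locating the signals.

The obstacle is a nearby model in which almost all features in $[R]$ are null. In that model, a few features in $[R]$ have larger coefficients, and hidden weak features conceal the difference. Its covariance matrix tends to the identity in operator norm. A valid procedure must distinguish this model from $P_0$ before reporting its discoveries.

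**Remark 2.** Signals at all levels $t<1/2$ can be reported if $t_{\rm stat}\ge1/2$, that is, if $R\gtrsim s^2/n$. In polynomial time, under Assumption 3, the requirement becomes $t_{\rm cert}\ge1/2$, that is, $R\gtrsim s^4/n^2$. Computation squares the number of discoveries needed.

### 3.3 Running time inside the gap

**Proposition 4.** *Suppose that $t_{\rm cert}<t<t_{\rm stat}$, and let $d^*=4(t+a-1)-r\in(0,r)$.*

*(a) For every $d>d^*$, Algorithm 1 with a suitable depth succeeds on $\mathcal A_{\rm strong}$ in time $O(\exp(n^d))$.*

*(b) There is a mixture $Q$ of $2n$-sample laws from $\mathcal P$ with the following two properties.*

- *Any valid procedure with $\liminf\mathrm{Power}(P_0)>q$ yields a test of $P_0^{2n}$ against $Q$ whose advantage is bounded away from zero. The test uses one call to the procedure and polynomial additional time.*
- *For every $d<d^*$, uniformly over polynomials $f$ of degree at most $n^d$ in the data,*
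$$|\mathbb E_Qf-\mathbb E_{P_0^{2n}}f|\le o(1)\sqrt{\mathrm{Var}_{P_0^{2n}}(f)}.$$

Part (b) does not use Assumption 3. It is a theorem about low-degree tests. For general algorithms, it is evidence that the running time in part (a) is optimal, and not a proof of that claim.

### 3.4 Signals masked by weak coefficients

In $\mathcal A_{\rm mixed}$, weak coefficients can also hide the signals from the screening step. This creates a separate barrier.

**Proposition 5.** *If $t<t_{\rm find}$, a polynomial-time procedure succeeds on $\mathcal A_{\rm mixed}$. If $t>t_{\rm find}$ and Assumption 3 holds, every valid polynomial-time procedure has $\inf_{\mathcal A_{\rm mixed}}\mathrm{Power}\le q+o(1)$.*

For example, when $s=n^{3/4}$ and $R=n^{1/3}$, the three thresholds are distinct:
$$t_{\rm find}=7/24,\qquad t_{\rm cert}=8/24,\qquad t_{\rm stat}=10/24.$$

## 4 Concluding Remarks

Without sure screening, a list of discoveries can be certified collectively at signal sizes where no single discovery can be. Under the bipartite planted clique conjecture, only part of this gain is available in polynomial time. One data split followed by an SDP obtains that part, up to logarithmic factors.

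Several questions remain. First, our lower bounds require $p\gg s^2$, and the thresholds may change for smaller $p$. Second, we have not optimized logarithms or constants. Algorithm 1 needs bounds on $s$, $\kappa$ and $\sigma$, and a practical version would need less conservative calibration. Third, we do not know whether Proposition 3(b) follows from the ordinary planted clique conjecture.

## 5 Supplementary Materials

### 5.1 Proof of Lemma 1

By (1), the scores of the null features sum to at most $V$. By (2), any $\lfloor qi\rfloor+1$ selected features have total score greater than $V$. Hence at most $\lfloor qi\rfloor$ selected features are null.

If $|\beta_j|\ge\tau\ge4\lambda$ and $M_j<\tau^2/16$, then
$$|\widetilde\beta_j-\beta_j|-\lambda>\tau-2\lambda-\tau/4\ge\tau/4.$$
By (1), there are at most $16V/\tau^2\le R_\tau/2$ such features. Thus $i_*=\#\{j:M_j\ge\tau^2/16\}$ is at least $R_\tau/2$. Since
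$$(\lfloor qi_*\rfloor+1)\tau^2/16>qR_\tau\tau^2/32\ge V,$$
the index $i_*$ satisfies (2). Every feature with score at least $\tau^2/16$ is therefore selected. ∎

### 5.2 Proofs of Proposition 1 and Lemma 2

**The pilot estimate.** Let $h=\beta-\widehat\beta$ and $s_0=\|\beta\|_0$. We use the standard Lasso bound, which follows from Bickel et al. (2009, Theorem 7.2) and the restricted eigenvalue property of sub-Gaussian designs (Rudelson and Zhou, 2013). Under Assumption 1, for $\zeta\le c$ and large $C_0$, with probability at least $1-p^{-2}$,
$$\|h\|^2\le Cs_0\ell/n\le C\zeta,\qquad \|h\|_1\le Cs_0\sqrt{\ell/n}\le C\sqrt{s\zeta}.\tag{5}$$
Condition on a first half for which (5) holds. Then $A$ and $h$ are fixed.

For $D\le s$, divide $h$ into blocks $h^{(1)},h^{(2)},\ldots$ of at most $D$ coordinates, in decreasing order of magnitude. Since $\|h^{(j+1)}\|\le\|h^{(j)}\|_1/\sqrt D$,
$$\sum_j\|h^{(j)}\|\le\|h\|+\|h\|_1/\sqrt D\le C\sqrt{s\zeta/D}.\tag{6}$$

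**Feasibility of (3).** Take $Z$ with rows $z_i=(\Sigma^{-1}x_i)_A$, and put $\Xi_i=z_ix_i^\top-I_A$. These matrices are independent and centered, and $\Gamma=n_1^{-1}\sum_i\Xi_i$.

For unit vectors $u,v$, the variable $u^\top\Xi_iv$ has sub-exponential norm at most $C$. Bernstein's inequality gives, for every $\mathcal I\subseteq[n_1]$ and $1\le\omega\le n$,
$$\Big\|\sum_{i\in\mathcal I}u^\top\Xi_iv\Big\|_{L^\omega}\le C\sqrt{n\omega}.\tag{7}$$
Apply (7) with exponent $\omega+m\le n$ to a $1/2$-net of the unit sphere of $\mathbb R^m$ with at most $5^m$ points. This gives
$$\Big(\mathbb E\Big\|\sum_{i\in\mathcal I}\Xi_iv\Big\|^\omega\Big)^{1/\omega}\le C\sqrt{n(\omega+m)}.\tag{8}$$

Set $F=n_1^{-2}\sum_{i\ne i'}\Xi_i^\top\Xi_{i'}$. Averaging over a uniformly random subset $\mathcal I$,
$$v^\top Fv'=\frac4{n_1^2}\,\mathbb E_{\mathcal I}\Big\langle\sum_{i\in\mathcal I}\Xi_iv,\ \sum_{i\notin\mathcal I}\Xi_iv'\Big\rangle.$$
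For fixed $\mathcal I$, the two sums are independent. Apply (7) conditionally on the second sum, and then apply (8). For unit $v,v'$ and $\omega=D\ell$, we obtain
$$\|v^\top Fv'\|_{L^\omega}\le C\sqrt{\omega(\omega+m)}/n\le C\sqrt{mD}\,\ell/n.$$
Here we used $D\le m$ and $\omega+m\le2s\ell\le n$.

Take a $1/4$-net of the unit sphere on each support of size $D$. There are at most $(9p)^{2D}$ pairs of net points, and $\|F\|_{[D]}$ is at most twice the maximum over these pairs. Markov's inequality and a union bound give the third constraint in (3), with probability at least $1-p^{-2}$.

The remaining part of $\Gamma^\top\Gamma$ satisfies
$$\Gamma^\top\Gamma-F=n_1^{-2}\sum_i\Xi_i^\top\Xi_i\preceq\frac2{n_1}\Big(\max_i\|z_i\|^2\,\widehat\Sigma+I\Big).$$
With probability at least $1-p^{-2}$, sub-Gaussian tail bounds give $\max_i\|z_i\|^2\le C(m+\ell)$ and $\max_j\|Z_{\cdot j}\|^2\le Cn$. Hence (3) is feasible, with slack when $C_1$ is large.

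**The error of any feasible solution.** We have
$$\widetilde\beta-\beta_A=\Gamma h+\sigma Z^\top\epsilon/n_1.\tag{9}$$
The matrix $Z$ is independent of the second-half noise $\epsilon$. Thus, with probability at least $1-p^{-2}$, every coordinate of the second term is at most $C\sqrt{\ell/n}$ in absolute value.

Since $h$ is fixed, $h^\top\widehat\Sigma h\le C\|h\|^2$ with probability at least $1-p^{-2}$. By (3), (5) and (6),
$$\|\Gamma h\|^2\le C\frac{m+\ell}{n}\zeta+C\frac{\sqrt{mD}\,\ell}{n}\cdot\frac{s\zeta}{D}\le C\sqrt{m/D}\,\zeta^2.$$
This proves (1) when Step 4 is used. When Step 3 is used, (1) follows from (5). The failure probabilities sum to at most $1/p$, because $\zeta\le c$ forces $p$ to be large. Lemma 1 completes the proof of Proposition 1.

**Proof of Lemma 2.** Take $Z=X\Sigma^{-1}$. Inequality (7) with $\omega=D\ell$ and the same net argument prove feasibility.

For any feasible solution, (6) shows that any $D$ coordinates of $\Gamma h$ have Euclidean norm at most
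$$C\sqrt{D\ell/n}\,\sqrt{s\zeta/D}=C\zeta.$$
The coordinates other than the $D$ largest are therefore at most $C\zeta/\sqrt D$ in absolute value. Together with (9), this proves (1). ∎

### 5.3 Proofs of the upper bounds in Propositions 2–5

All procedures below are valid by Lemma 1.

For Proposition 2, use Lemma 2 with $D=s$. Then $\lambda=O(\sqrt{\ell/n})=o(\tau)$. Also $V=O(\zeta^2)=o(R\tau^2)$ when $t<t_{\rm stat}$. Lemma 1 gives power tending to one.

On $\mathcal A_{\rm strong}$, (5) holds with $s_0=R$. For large $C_2$, the default list contains at most $\|h\|^2/\lambda^2\le R$ null features. It misses at most $4\|h\|^2/\tau^2=o(R)$ signals. Thus $m\le2R\le s$, and it suffices to show that $V=o(R\tau^2)$.

For $D=1$, this holds when $t<t_{\rm cert}$, which proves Proposition 3(a). In the setting of Proposition 4, it holds for $D=\lceil n^{d'}\rceil$ with $d^*<d'<\min(d,r)$. The running time is $p^{O(D)}=O(\exp(n^d))$, which proves Proposition 4(a).

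For Proposition 5, there are two cases. If $t<1-a$, use Lemma 2 with $D=1$. Then $\lambda=o(\tau)$ and $V=o(R\tau^2)$. If $t<(1-a+r)/2$, apply the budget rule to $\widehat\beta$ on $A=[p]$, with $\lambda=0$ and $V=C\zeta=o(R\tau^2)$. ∎

### 5.4 A family of confounded models

Set
$$k=\lfloor s/2\rfloor,\qquad \alpha=\frac1{12\sqrt{n\ell}},\qquad g=\frac{k\alpha}{1+k\alpha^2}.$$
Then $k\alpha^2\to0$, $g\asymp s/\sqrt{n\ell}$ and $g\alpha\asymp s/(n\ell)$.

Let $A=[m]$, let $\theta,u\in\mathbb R^m$, and let $T\subseteq[p]\setminus A$ have size $k$. Take independent standard Gaussian variables $e$, $(x_j)_{j\in A}$ and $(z_j)_{j\notin A}$. Define the law $P_{\theta,u,T}$ by
$$y=\theta^\top x_A+e,\qquad x_j=z_j+\mathbf 1(j\in T)(\alpha e+u^\top x_A)\quad(j\notin A).\tag{10}$$
Write $P_\theta$ for the law obtained with $T=\varnothing$. We reserve the symbol $P_0$ for the law in Section 3, which is $P_\theta$ with $m=R$ and $\theta=\tau\mathbf 1$.

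Gaussian conditioning gives $\mathbb E[e\mid x]=(g/k)\sum_{j\in T}(x_j-u^\top x_A)$. Hence (10) is a Gaussian linear model with noise variance $(1+k\alpha^2)^{-1}\le1$ and
$$\beta_A=\theta-gu,\qquad \beta_j=(g/k)\mathbf 1(j\in T)\quad(j\notin A).\tag{11}$$
Its covariance satisfies
$$\|\Sigma-I\|\le\sqrt k\,\|u\|+k(\alpha^2+\|u\|^2).$$
So the law belongs to $\mathcal P$ for large $n$, provided that $k\|u\|^2\to0$ and $\|\beta_A\|_0\le s/2$.

For Propositions 2–4, we take $m=R$, $\theta=\tau\mathbf 1$ and
$$u=\frac\tau g(\mathbf 1-\ell\xi),\qquad \xi\in\{0,1,2,\ldots\}^R.\tag{12}$$
Then $\beta_A=\tau\ell\xi$, so a feature $j\in A$ is null exactly when $\xi_j=0$. Call a mixture over $(\xi,T)$ of the laws $P_{\theta,u,T}^{2n}$ *admissible* if $k\|u\|^2\to0$ in probability.

The next lemma turns a selection procedure into a test. Some care is needed because the test cannot observe the FDP.

**Lemma 3.** *Let $Q$ be admissible, and suppose that $t\le t_{\rm stat}$ or that $\xi\equiv0$. For any procedure and any fixed $\delta\in(0,1)$, there is a test $\phi$, using one call to the procedure and polynomial additional time, such that*
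$$\mathbb E_{P_0^{2n}}\phi-\mathbb E_Q\phi\ge\mathrm{Power}(P_0)-\delta-\frac{\mathrm{FDR}^*}{1-\delta}-o(1).$$

*Proof.* Compute $\widehat S$ from the first $n$ observations. If $|\widehat S|<\delta R$, set $\phi=0$. Otherwise, let $X_j$ and $Y$ be the columns of the other $n$ observations, and compute
$$U_0=\frac{\langle Y-\tau X_A\mathbf 1,\ \sum_{j\in\widehat S\setminus A}X_j\rangle}{\sqrt{n|\widehat S|}},\qquad U_j=\frac{\langle X_j,\ \sum_{i\in\widehat S\cap A}X_i\rangle}{\sqrt{n|\widehat S|}}\quad(j\notin A).$$
Set $\phi=1$ if all these statistics are at most $C_3\sqrt\ell$ in absolute value, and $\phi=0$ otherwise.

Condition on $\widehat S$ and on parameters with $\|\Sigma\|\le2$. Each statistic is a normalized sum of independent products of Gaussians with bounded variances. By Bernstein's inequality, for large $C_3$ they all lie within $C_3\sqrt\ell$ of their means with probability $1-o(1)$.

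Under $P_0$, these means vanish. Therefore
$$\mathbb E_{P_0^{2n}}\phi\ge P_0(|\widehat S|\ge\delta R)-o(1)\ge\mathrm{Power}(P_0)-\delta-o(1).$$

Under $Q$, suppose that $|\widehat S|\ge\delta R$ and $\mathrm{FDP}\le1-\delta$. By (11), one of the following holds.

- At least $\delta|\widehat S|/2$ selected features lie in $T$. Then the conditional mean of $U_0$ is at least
$$\sqrt n\,\alpha\,\delta\sqrt{|\widehat S|}/2\ge c\delta^{3/2}\sqrt{R/\ell}\gg\sqrt\ell.$$
- At least $\delta|\widehat S|/2$ selected features lie in $A$ and have $\xi_i\ge1$. This requires $\xi\ne0$, so $t\le t_{\rm stat}$. For large $n$, (12) gives $\sum_{i\in\widehat S\cap A}u_i\le-\tau\delta\ell|\widehat S|/(4g)$. For $j\in T$, the conditional mean of $U_j$ then has absolute value at least
$$c\delta^{3/2}\ell^{3/2}\,n\tau\sqrt R/s\gg\sqrt\ell.$$

In either case, $\phi=0$ with conditional probability $1-o(1)$. Since $Q$ puts mass $1-o(1)$ on laws in $\mathcal P$, Markov's inequality gives
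$$\mathbb E_Q\phi\le Q(\mathrm{FDP}>1-\delta)+o(1)\le\frac{\mathrm{FDR}^*}{1-\delta}+o(1).\qquad∎$$

### 5.5 Proofs of the lower bounds in Propositions 2 and 4

Let $T$ be uniform and independent of $\xi$. Let $W=[e,X_A]$ be the $2n\times(R+1)$ matrix of the corresponding observations. It is a linear function of the data. Its law is the same under $P_0^{2n}$ and $Q$, and it is independent of $(\xi,T)$.

Given $W$, the other feature columns are independent standard Gaussian vectors under $P_0^{2n}$. Under (10), the columns in $T$ are shifted by $\nu=\alpha e+X_Au$.

Let primes denote an independent copy of $(\xi,T)$, with the same $W$. Put $J=|T\cap T'|$. Comparing the hypergeometric law with the binomial law gives
$$\mathbb E\exp(J)\le\exp\{2k^2/(p-R)\}\to1,\tag{13}$$
because $\gamma>2a$.

**Proposition 2.** Take $\xi\equiv0$. For $t>t_{\rm stat}$,
$$n\|u\|^2\asymp\ell n^2R\tau^2/s^2\to0.$$
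Thus $Q$ is admissible and $\mathbb E\|\nu\|^2\to0$. Conditional on $W$, the chi-square divergence is $\mathbb E\exp(J\|\nu\|^2)-1$. By (13), it is $o(1)$ on the event $\|\nu\|\le1$, whose probability tends to one. Hence $\mathrm{TV}(P_0^{2n},Q)\to0$. Lemma 3, with $\delta$ arbitrarily small, gives (4). ∎

**Proposition 4(b).** Take independent $\xi_j\sim\mathrm{Bernoulli}(1/\ell)$. The coordinates of $u$ are then independent, centered, and bounded by $\bar u=\tau\ell/g$. Since $t>(1-a+r)/2$,
$$k\|u\|^2\le C\ell^3nR\tau^2/s\to0.$$
All components of $Q$ therefore lie in $\mathcal P$, and Lemma 3 gives the first property.

For the second, we may assume $d>0$. Let $D=\lfloor n^d\rfloor\le n$. We use the following identity (Kunisky et al., 2019, Theorem 2.6). For a standard Gaussian vector shifted by an independent random mean $M$, the projection of the likelihood ratio onto polynomials of degree at most $D$ has squared norm $\sum_{j\le D}\mathbb E\langle M,M'\rangle^j/j!$.

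Apply this identity conditionally on $W$. By Cauchy–Schwarz,
$$\big(\mathbb E_Qf-\mathbb E_{P_0^{2n}}f\big)^2\le\mathrm{Var}_{P_0^{2n}}(f)\sum_{j=1}^D\frac{\mathbb E[J^j]\ \mathbb E\langle\nu,\nu'\rangle^j}{j!}.\tag{14}$$

Given $u,u'$, the inner product $\langle\nu,\nu'\rangle$ is a sum of $2n$ independent variables. Each has mean $\alpha^2+u^\top u'$ and sub-exponential norm at most $C(\alpha^2+R\bar u^2)$. Hoeffding's inequality gives $\|u^\top u'\|_{L^D}\le C\bar u^2\sqrt{RD}$. Combining this with Bernstein's inequality and $R,D\le n$,
$$\|\langle\nu,\nu'\rangle\|_{L^D}\le C\big(n\alpha^2+n\bar u^2\sqrt{RD}\big)\le C\big(\ell^{-1}+\ell^3n^{(d-d^*)/2}\big)\to0.$$
For large $n$, the sum in (14) is thus at most $\mathbb E\exp(J)-1$, which tends to zero by (13). ∎

### 5.6 Proofs of the lower bounds in Propositions 3 and 5

We first show that a planted clique instance can be converted into regression data.

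**Lemma 4.** *Let $m<n$ and $k_1^2\le N_1\le n$. Set $N_2=\lfloor(p-m)/3\rfloor$ and $k_2=k$. Given $\theta\in\mathbb R^m$ and $H\in\mathbb R^{m\times N_1}$ with $\|H\|\le1$, a randomized polynomial-time map turns a bipartite planted clique instance into $2n$ observations. Up to total variation $o(1)$, uniformly in $\theta$ and $H$, their law is*

- *$P_\theta^{2n}$ under the null hypothesis;*
- *the mixture of $P_{\theta,u,T}^{2n}$ with $u=\alpha H\mathbf 1_S$ under the alternative, where $S\subseteq[N_1]$ and $T\subseteq[p]\setminus[m]$ are independent uniform subsets of sizes $k_1$ and $k$.*

*Proof.* The map has three steps.

*Step 1: add a row that is known to be planted.* Let $p'=p-m$. Draw $p'$ fair bits to form a new row, indexed by $0$. With probability $1-o(1)$, it has at least $N_2$ ones. Place the input columns under ones of this row, by a uniformly random injection. Fill the other columns with fresh fair bits.

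Under the null hypothesis, the resulting matrix is within $o(1)$ of a matrix of fair bits. Under the alternative, compare it with a matrix having a planted block on $(S\cup\{0\})\times T$. Given the number of ones in row $0$, the two laws agree whenever that number is at least $N_2$. The laws of that number are $\mathrm{Bin}(p',1/2)$ and $k+\mathrm{Bin}(p'-k,1/2)$. Their total variation distance is $O(k/\sqrt{p'})=o(1)$.

*Step 2: make the entries Gaussian.* Let $\mu=1/(4\sqrt\ell)$, and let $\varphi$ be the standard Gaussian density. Let $f_1$ be the $N(\mu,1)$ density conditioned on $[-2\sqrt\ell,2\sqrt\ell]$. For large $n$, we have $f_1\le(1+o(1))\exp(1/2)\varphi\le2\varphi$. Hence $f_0=2\varphi-f_1$ is a density.

Replace each bit $b$ by an independent draw from $f_b$. Fair bits become exactly standard Gaussian. Each of the at most $p$ planted entries becomes $N(\mu,1)$ up to total variation $O(p^{-2})$. Call the resulting matrix $G$.

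*Step 3: generate the observations.* Draw a standard Gaussian matrix $W=[e,X_A]$ of size $2n\times(m+1)$. Set
$$L=\frac1{3\sqrt n}\,W\begin{pmatrix}1&0\\0&H\end{pmatrix}.$$
With probability $1-o(1)$, $\|W\|\le3\sqrt n$, and so $\|L\|\le1$. On this event, take an independent standard Gaussian matrix $G'$, and output $X_A$ together with
$$Y=X_A\theta+e,\qquad X_{A^c}=LG+(I-LL^\top)^{1/2}G'.$$
Given $W$ and the planted sets, the columns of $X_{A^c}$ are independent Gaussians with identity covariance. Unplanted columns have mean zero. Planted columns have mean
$$\frac{\mu}{3\sqrt n}(e+X_AH\mathbf 1_S)=\alpha e+X_Au.$$
This is model (10). ∎

**Proposition 3(b).** By Proposition 2, we may assume $t_{\rm cert}<t\le t_{\rm stat}$. Choose a rational $\varepsilon\in(0,1/2)$ such that
$$1-a+r/4+r\varepsilon/2<t.$$
Take $m=N_1=R$, $k_1=\lfloor R^{1/2-\varepsilon}\rfloor$ and $\theta=\tau\mathbf 1$. Since $\gamma>2a$, these sizes are covered by Assumption 3.

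Draw an $R\times R$ matrix $B$ of independent $\mathrm{Bernoulli}(\pi)$ entries, where $\pi=1/(\ell k_1)$. Set
$$H=\frac{\tau\ell}{g\alpha}\big(\pi\mathbf 1\mathbf 1^\top-B\big).$$
The matrix Bernstein inequality gives $\|B-\pi\mathbf 1\mathbf 1^\top\|\le C(\sqrt{R\pi\ell}+\ell)$ with probability $1-o(1)$. On that event,
$$\|H\|\le C\frac{\tau n\ell^2}{s}\Big(\sqrt{R/k_1}+\ell\Big)\to0.$$
Lemma 4 therefore applies, apart from an event of vanishing probability. It produces
$$u=\alpha H\mathbf 1_S=\frac\tau g(\mathbf 1-\ell\xi),\qquad \xi=B\mathbf 1_S.$$
This has the form (12). Each $\xi_j$ is binomial, with mean $1/\ell$ and variance at most $1/\ell$. Since $t>(1-a+r)/2$,
$$\mathbb E\,k\|u\|^2\le kR\ell\tau^2/g^2\le C\ell^2nR\tau^2/s\to0.$$
The resulting mixture $Q$ is thus admissible.

Given a polynomial-time procedure, compose this reduction with the test in Lemma 3. By Assumption 3, the composition has advantage $o(1)$. Hence, for every $\delta\in(0,1)$,
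$$\mathrm{Power}(P_0)\le\delta+\frac{\mathrm{FDR}^*}{1-\delta}+o(1).$$
Letting $\delta$ be arbitrarily small proves (4). ∎

**Proposition 5.** Suppose that $t>t_{\rm find}$. We can choose a rational $\rho$ with
$$\max\{0,\ r+2(1-a-t)\}<\rho<\min(r,\ 1-r).$$
Indeed, $t>1-a$ gives $r+2(1-a-t)<r$. Also $t>(1-a+r)/2$ gives $r+2(1-a-t)<1-a<1-r$.

Set $k_1=\lfloor n^\rho\rfloor$, $N_1=\lceil k_1^{2+\varepsilon}\rceil$, $K=\lceil R/k_1\rceil$ and $m=N_1K$. For a small rational $\varepsilon>0$, we have $m=o(n)$, and Assumption 3 covers these sizes. Take $\theta$ to be the zero vector and
$$H=\frac{\tau}{g\alpha}\,(I_{N_1}\otimes\mathbf 1_K).$$
Then $\|H\|\le C\ell\,n^{1-a-t+(r-\rho)/2}\to0$, so Lemma 4 applies.

Under the alternative, (11) shows that $\beta_A$ has $k_1K\in[R,2R]$ entries equal to $-\tau$, and its other entries are zero. Moreover, $k\|u\|^2\le C\ell nR\tau^2/s\to0$. Every component of the mixture therefore belongs to $\mathcal A_{\rm mixed}$.

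Under the null hypothesis, $\beta=0$. A valid procedure then has $\mathbb P(\widehat S\ne\varnothing)=\mathrm{FDR}\le q+o(1)$. If the procedure runs in polynomial time, Assumption 3 forces the same bound on $\mathbb P(\widehat S\ne\varnothing)$ under the mixture. Its power at some component is consequently at most $q+o(1)$. ∎
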